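\documentclass[journal,onecolumn,draftcls,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}

\title{Discontinuity and a Harmonic Bound for the 2-Private Wiretapped Oblivious Transfer Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study 1-of-2 string oblivious transfer (OT) between honest-but-curious users when the eavesdropper may collude with either of them ($2$-privacy) and her channel state is correlated with the receiver's. We show that an arbitrarily weak correlation can cost a constant fraction of the capacity. Consider a finite-field fading channel, such as a packet erasure channel, in which the law of Eve's state determines the law of Bob's. For long packets, the usual upper bound $\min\{I,H\}$, where $I=I(X;Y|Z)$ and $H=H(X|Y,Z)$, can be replaced by $IH/(I+H)$. A refinement of this bound is achievable for a family of fading channels, in the limit of long packets and large fields. For the binary erasure symmetric broadcast channel, the capacity is discontinuous at independent erasures when Bob's erasure probability lies in $[\frac12,1)$ and Eve's is positive. For the nontrivial degraded erasure channel, where the capacity was suspected to be zero, we prove that it is positive and determine it to first order as Bob's erasure probability tends to $0$ or $1$. Finally, a combiner of long-string OTs that tolerates the leak of one choice bit has asymptotic rate at most $\frac12$.
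\end{abstract}

\section{Introduction}

In 1-of-2 string oblivious transfer (OT), Alice holds two strings $K_0,K_1$ and Bob holds a bit $\Theta$. Bob should learn $K_\Theta$ and nothing about the other string, and Alice should learn nothing about $\Theta$. The OT capacity of a noisy channel, introduced in \cite{NW}, is the largest string length per channel use at which this is possible. Ahlswede and Csisz\'ar \cite{AC} bounded it by $\max_{P_X}\min\{I(X;Y),H(X|Y)\}$ and showed that the erasure channel meets this bound. In their protocol, Bob names a set of received positions and a set of erased positions, in an order determined by $\Theta$. For recent progress on other channels, see \cite{KW}.

Mishra et al.\ \cite{M2017} added an eavesdropper Eve. They distinguished $1$-privacy, where nobody colludes, from $2$-privacy, where Eve may collude with Alice or with Bob. They found both capacities when the erasures of Bob and Eve are independent. For the degraded erasure channel they treated only $1$-privacy, and suspected that no positive $2$-private rate is achievable \cite[footnote 5]{M2017}. Collusion over broadcast channels is also studied in \cite{ADB}.

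Pei, Kang and Liu \cite{PKL} allowed arbitrarily correlated erasures, in a model called the binary erasure symmetric broadcast channel (BESBC). They found the $1$-private capacity when the correlation is nonnegative. Their protocol lets Eve discover which of the two sets Bob received, and masks $\Theta$ with one secret bit that Bob shares with Alice. Alice and Eve together can therefore recover $\Theta$. This raises the question of what correlation costs under collusion.

One may expect a weak correlation to cost little, as a small leak does in privacy amplification. This paper shows otherwise. The reason is that a protocol which hides $\Theta$ from a noisy view of all of Bob's states must also hide it from an exact view of any one state. This requirement does not become easier as the correlation weakens, and it rules out the complementary sets of \cite{AC}. Our results are as follows.
\begin{enumerate}
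\item For finite-field fading channels in which the law of Eve's state determines the law of Bob's, the minimum of the two classical bounds can be replaced by half their harmonic mean. The error term is logarithmic in the packet length (Theorem~\ref{T1}).
\item For a family of fading channels, the new bound gives the capacity in the limit of long packets and large fields, at every positive strength of correlation (Theorem~\ref{T2}).
\item For the BESBC, whose packets are single bits, we prove a separate converse (Theorem~\ref{T3}). When Bob loses half of the bits, an arbitrarily weak correlation costs at least $19\%$ of the capacity.
\item The $2$-private capacity of every nontrivial degraded erasure channel is positive. Its ratio to the $1$-private capacity tends to one as Bob's erasure probability tends to $0$ or $1$ (Theorem~\ref{T4}).
\end{enumerate}

OT from leaky resources has a long history in cryptography. Feasibility is studied in \cite{DKS,CDLR}. Combiners, which build OT from candidates of which some are faulty, are studied in \cite{HIKN,PW,W09,IMSW}. These works include constructions of constant rate and limits on the number of tolerable faults. We are not aware of an earlier converse showing that a vanishing fraction of faults costs a constant fraction of the rate. Section~\ref{S5} derives such a converse from our bounds.

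\section{System Model}

The strings $K_0,K_1\in\{0,1\}^k$ and the bit $\Theta$ are uniform and independent, and $\bar\Theta=1-\Theta$. Alice and Bob have independent, finite-valued private randomness $M$ and $N$. In a $(k,n)$ protocol, Alice makes $n$ adaptive uses of a memoryless channel $p(y,z|x)$. The two users may talk over a noiseless public channel at any time, and $F$ denotes the transcript. They follow the protocol, and Eve only listens. The final views are
\begin{align}
V_A=(K_0,K_1,M,X^n,F),\quad V_B=(\Theta,N,Y^n,F),\quad V_E=(Z^n,F).
\end{align}
Bob computes an estimate $\hat K$ from $V_B$.

\begin{Def}[\cite{M2017}]\label{D1}
A rate $R$ is achievable with $2$-privacy if there are $(k,n)$ protocols with $k/n\to R$ for which
\begin{align}
\Pr[\hat K\ne K_\Theta],\quad I(K_{\bar\Theta};V_B,V_E),\quad I(\Theta;V_A,V_E),\quad I(K_0,K_1,\Theta;V_E)
\end{align}
all tend to zero. The supremum of the achievable rates is denoted by $C$.
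\end{Def}

A \emph{linear broadcast channel} has input $X\in\F_q^{d\times\ell}$. Each of the $d$ rows is a packet of $L=\ell\log q$ bits. For a subspace $s\subseteq\F_q^d$, we write $sX$ for the list of linear combinations $(vX)_{v\in s}$. The outputs are
\begin{align}
Y=(S,SX),\qquad Z=(T,TX).
\end{align}
Here the \emph{states} $(S,T)$ are a pair of random subspaces, drawn afresh at each use, independently of the input and of the past. This is a finite-field block fading channel in which each receiver knows its own state.

We call the channel \emph{identifiable} if the distributions $\Pr[T=\cdot\,|S=s]$, for $s$ in the support of $S$, are linearly independent. This condition puts no lower bound on the strength of the correlation.

The packet erasure channel is the case $d=1$, and the BESBC is the case $d=\ell=1$, $q=2$. We write $E$ for an erasure and use the parameters of \cite{PKL}:
\begin{align}
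\epsilon_1=\Pr[Y=E],\quad \epsilon_2=\Pr[Z=E|Y=E],\quad \epsilon_3=\Pr[Z=E|Y\ne E].
\end{align}
We assume $0<\epsilon_1<1$ and put
\begin{align}
a=(1-\epsilon_1)\epsilon_3,\qquad b=\epsilon_1\epsilon_2 .
\end{align}
The channel is identifiable exactly when $\epsilon_2\ne\epsilon_3$, and it is degraded when $\epsilon_2=1$. For the BESBC with $\epsilon_2=\epsilon_3$, it is known that $C=\min\{a,b\}$ \cite[Theorem 1]{M2017}.

Logarithms are binary and $h$ is the binary entropy function. Two laws are \emph{$\delta$-close} if their total variation distance is at most $\delta$. We use the continuity of conditional entropy \cite{Winter}: if two laws of $(U,V)$ are $\delta$-close and $U$ takes values in $\mathcal U$, then the two values of $H(U|V)$ differ by $O(\delta\log|\mathcal U|+\sqrt\delta)$.

\section{Capacity Results for Linear Broadcast Channels}
\subsection{Main Results}

For each value $t$ of Eve's state, let
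\begin{align}
\alpha_t=\Ex[\dim(S+t)-\dim t\mid T=t],\qquad \beta_t=\Ex[d-\dim(S+t)\mid T=t].
\end{align}
With the convention $0/0=0$, define
\begin{align}
\Psi=\sum_t\Pr[T=t]\,\frac{\alpha_t\beta_t}{\alpha_t+\beta_t}.
\end{align}
For uniform $X$, we have $I(X;Y|Z)=L\,\Ex\alpha_T$ and $H(X|Y,Z)=L\,\Ex\beta_T$. The function $\alpha\beta/(\alpha+\beta)$ is concave, so
\begin{align}
L\Psi\le\frac{I(X;Y|Z)\,H(X|Y,Z)}{I(X;Y|Z)+H(X|Y,Z)} .
\end{align}
We begin with the converse.

\begin{Theo}\label{T1}
Every identifiable linear broadcast channel satisfies
\begin{align}
C\le L\Psi+c\log(\ell+1),
\end{align}
where $c$ depends only on $d$ and $q$, and not on the law of the states.
\end{Theo}

\begin{IEEEproof}
The proof is in Section~\ref{P1}. The idea is easiest to see for erasures. Given the joint view of Alice and Eve, each position must have nearly the same probability $p$ of being received under $\Theta=0$ and under $\Theta=1$. Draw Bob's pattern independently under the two hypotheses. A position can carry something that the second Bob learns and the first does not only if it is received in the second pattern and erased in the first. This has probability $p(1-p)$, whereas complementary sets would give $\min\{p,1-p\}$.
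\end{IEEEproof}

The next theorem shows that $\Psi$ cannot be improved in general. Let $1\le m<d$, and let $S$ be the row space of $[\,I_m\ \ \Gamma\,]$, where $\Gamma$ is uniform in $\F_q^{m\times(d-m)}$. Independently of $\Gamma$, Eve sees Bob's output ($T=S$) with probability $\tau_1$. She sees the whole input ($T=\F_q^d$) with probability $\tau_2$, and otherwise she sees nothing ($T=\{0\}$).

\begin{Theo}\label{T2}
For this channel, if $\tau_1>0$ and $q$ is a square, then
\begin{align}
\frac{m(d-m)}{d}\Big(1-\tau_1-\tau_2-\frac{8}{\sqrt q-1}\Big)\le\frac CL\le\frac{m(d-m)}{d}(1-\tau_1-\tau_2)+\frac{c\log(\ell+1)}{L}.
\end{align}
Both bounds tend to $\frac{m(d-m)}{d}(1-\tau_1-\tau_2)$ as $\ell\to\infty$ and then $q\to\infty$.
\end{Theo}

\begin{IEEEproof}
The event $T=s$ is possible only when $S=s$, so the channel is identifiable. Only $t=\{0\}$ contributes to $\Psi$, with $\alpha_t=m$ and $\beta_t=d-m$. Hence Theorem~\ref{T1} gives the upper bound. The lower bound is proved in Section~\ref{P2}.
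\end{IEEEproof}

\begin{Remark}
\normalfont We compare these results with the uncorrelated case.
\begin{enumerate}
\item When $\tau_1=\tau_2=0$, the rate $L\min\{m,d-m\}$ is achievable (Section~\ref{P2}). Thus for $d=2m$, long packets and large fields, any $\tau_1>0$ removes at least half of the capacity, and exactly half as $\tau_1\to0$.
\item For the packet erasure channel, $\Psi=ab/(a+b)$. With independent erasures, the protocol of \cite{M2017} applied to packets achieves $L\min\{a,b\}$. Hence, for every $\epsilon_1$ and $\epsilon>0$, the capacity is discontinuous at $\epsilon_2=\epsilon_3=\epsilon$ once the packets are long enough.
\end{enumerate}
\end{Remark}

\subsection{Proof of Theorem \ref{T1}}\label{P1}

We first put the protocol in \emph{source form}. Alice sends $n$ independent uniform inputs at the start. When the original protocol asks for the $j$th input, she announces the difference between that input and the $j$th uniform one. By linearity, Bob can then compute the original output. The differences are uniform and independent of all variables of the original protocol, so the quantities in Definition~\ref{D1} do not change. From now on, $X^n$ denotes the uniform inputs.

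Write
\begin{align}
A=(K_0,K_1,M,X^n),\quad B=(\Theta,N,Y^n),\quad \Omega=(Z^n,F),\quad \Lambda=(A,\Omega).
\end{align}
Thus $\Lambda$ is the joint view of Alice and Eve. A subscript $\theta$ on $P$, $\Ex$, $H$ or $I$ means conditioning on $\Theta=\theta$. Each public message is a function of the earlier messages and of either $A$ or $B$. Therefore
\begin{align}
P_\theta(\mathsf a,\mathsf b,z^n,f)=g_A(\mathsf a,f)\,g_{B,\theta}(\mathsf b,f)\prod_{j=1}^n p(y_j,z_j|x_j)\label{product}
\end{align}
for some nonnegative functions $g_A$ and $g_{B,\theta}$. In particular, $A$ and $B$ are independent given $(Y^n,\Omega)$ under $P_\theta$.

\begin{Def}
A protocol in source form is \emph{$\delta$-admissible} if the following hold for $\theta=0,1$ and every $j$.
\begin{enumerate}
\item $P_\theta[\hat K\ne K_\theta]\le\delta$.
\item Under $P_\theta$, the string $K_{1-\theta}$ is $\delta$-close to being uniform and independent of $(B,\Omega)$.
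\item The laws of $(\Lambda,S_j)$ under $P_0$ and $P_1$ are $\delta$-close.
\end{enumerate}
\end{Def}

The following lemma is the only place where identifiability is used.

\begin{Lem}\label{Lprobe}
Over an identifiable channel, protocols that satisfy Definition~\ref{D1} are, in source form, $\delta_n$-admissible with $\delta_n\to0$.
\end{Lem}

\begin{IEEEproof}
The first condition is immediate. Pinsker's inequality gives the second, and also shows that the two laws of $\Lambda$ are $o(1)$-close.

Let $\Lambda'=(A,F,(T_i)_{i\ne j})$, so that $\Lambda$ is equivalent to $(\Lambda',T_j)$. The users never see $T_j$. Hence, given $(\Lambda',S_j,\Theta)$, its law is $\Pr[T=\cdot\,|S=S_j]$. By identifiability, there is a constant $\kappa$, depending only on the channel, such that every real vector $D$ on the support of $S$ satisfies
\begin{align}
\sum_s|D(s)|\le\kappa\sum_t\Big|\sum_sD(s)\Pr[T=t|S=s]\Big| .
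\end{align}
Apply this to $D(s)=P_0(\lambda',s)-P_1(\lambda',s)$ and sum over $\lambda'$. The distance between the laws of $(\Lambda',S_j)$ is then at most $\kappa$ times the distance between the laws of $\Lambda$. Appending $T_j$ to $(\Lambda',S_j)$ does not change the distance.
\end{IEEEproof}

We record two consequences of admissibility. First, with $\zeta=O(\delta k+1)$,
\begin{align}
H_\theta(K_\theta|B,\Omega)\le\zeta,\quad H_\theta(K_{1-\theta}|B,\Omega)\ge k-\zeta,\quad H_\theta(K_\theta|\Omega)\ge k-\zeta .\label{basic}
\end{align}
The first two bounds follow from Fano's inequality and continuity. The third holds under $P_{1-\theta}$ by the second, and it transfers to $P_\theta$ because $(K_\theta,\Omega)$ is a function of $\Lambda$.

Second, put $p_j^\theta(s)=P_\theta[S_j=s|\Lambda]$, taken to be zero where $\Lambda$ has $P_\theta$-probability zero. Then
\begin{align}
\Ex_1\sum_s\big(p^1_j(s)-p^0_j(s)\big)^+\le2\delta ,\label{local}
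\end{align}
and the same holds with $0$ and $1$ exchanged. Indeed, $P_1(\lambda)(p_j^1(s)-p_j^0(s))^+$ is at most $(P_1(\lambda,s)-P_0(\lambda,s))^++p_j^0(s)(P_0(\lambda)-P_1(\lambda))^+$.

The next lemma splits a random subspace into layers, each of which behaves like an erasure channel.

\begin{Lem}\label{Lchain}
Let $t\subseteq\F_q^d$ be a subspace, and let $\pi(s)\ge0$ be weights on subspaces with sum at most one. Put $d'=d-\dim t$ and $\alpha=\sum_s\pi(s)(\dim(s+t)-\dim t)$. There are subspaces $t=W_0\subsetneq W_1\subsetneq\cdots$, ending at $\F_q^d$, and slopes $1\ge\sigma_1\ge\sigma_2\ge\cdots\ge0$ with the following properties.
\begin{enumerate}
\item For every random matrix $X$ and every $i\ge1$,
\begin{align}
\sum_s\pi(s)\,I(W_iX;sX|W_{i-1}X)\ge\sigma_i\,H(W_iX|W_{i-1}X).\label{BL}
\end{align}
\item Let $W(\sigma)=W_i$, where $i$ is the number of slopes larger than $\sigma$. Then
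\begin{align}
\int_0^1\sum_s\pi(s)\big(\dim(s+W(\sigma))-\dim W(\sigma)\big)\,d\sigma\le\frac{\alpha(d'-\alpha)}{d'} .\label{resid}
\end{align}
\end{enumerate}
\end{Lem}

Lemma~\ref{Lchain} is proved in Appendix~\ref{AppA}. Theorem~\ref{T1} follows from Lemma~\ref{Lprobe} and the next lemma, on dividing by $n$ and letting $n\to\infty$.

\begin{Lem}\label{Lmain}
Let the pairs $(S_j,T_j)$ be independent but not necessarily identically distributed, and let $\Psi_j$ be the value of $\Psi$ for the $j$th pair. Every $\delta$-admissible protocol satisfies
\begin{align}
k\le L\sum_{j=1}^n\Psi_j+c\,n\log(\ell+1)+c\,\delta(k+n\ell),
\end{align}
where $c$ depends only on $d$ and $q$.
\end{Lem}

\begin{IEEEproof}
Implied constants depend only on $d$ and $q$. We compare $I_\theta(A;B|\Omega,K_0)$ for the two values of $\theta$. Define
\begin{align}
\pi_j(s)=\frac1\ell\Big\lfloor\ell\min\{p_j^0(s),p_j^1(s)\}\Big\rfloor,\qquad \eta_j=1-\sum_s\pi_j(s).
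\end{align}
The array $\pi=(\pi_j)_j$ is a function of $\Lambda$ with $2^{O(n\log(\ell+1))}$ possible values. By (\ref{local}), $\Ex_1\eta_j=O(\delta+1/\ell)$.

Let $U=(\Omega,K_0,\pi)$. Apply Lemma~\ref{Lchain} to each $(T_j,\pi_j)$, using a fixed rule to choose the chain. This gives subspaces $W_{j,i}$ and slopes $\sigma_{j,i}$ that are functions of $U$. Put $G(\sigma)=(W_j(\sigma)X_j)_{j\le n}$.

\emph{Lower bound under $P_0$}: Given $(\Lambda,B)$, mark each position $j$ with probability $\pi_j(S_j)/p_j^0(S_j)$. Let $\tilde Y_j$ equal $Y_j$ if $j$ is marked, and a blank otherwise. The marks have entropy at most $n$, so
\begin{align}
I_0(A;B|U)\ge I_0(X^n;\tilde Y^n|U)-n .
\end{align}
Given $\Lambda$, the variable $\tilde Y_j$ equals $(s,sX_j)$ with probability $\pi_j(s)$. Thus, given $U$, the state or blank shown in any single $\tilde Y_j$ is independent of $X^n$.

Fix $U=u$. List the variables $W_{j,i}X_j$, $i\ge1$, by nonincreasing slope, preserving the order within each $j$. Let $G_{<}$ denote those that precede $W_{j,i}X_j$. Then $(G_<,u)$ determines $W_{j,i-1}X_j$. Applying (\ref{BL}) to the conditional law of $X_j$ gives
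\begin{align}
I_0(W_{j,i}X_j;\tilde Y^n|G_<,u)&\ge I_0(W_{j,i}X_j;\tilde Y_j|G_<,u)\nonumber\\
&=\sum_s\pi_j(s)\,I_0(W_{j,i}X_j;sX_j|G_<,u)\nonumber\\
&\ge\sigma_{j,i}\,H_0(W_{j,i}X_j|G_<,u).
\end{align}
The variables of slope larger than $\sigma$ form an initial segment of the list. Summing with the chain rule and averaging over $u$, we obtain
\begin{align}
I_0(A;B|U)\ge\int_0^1H_0(G(\sigma)|U)\,d\sigma-n .\label{lower}
\end{align}

\emph{Upper bound under $P_1$}: For each $\sigma$,
\begin{align}
I_1(A;B|U)&\overset{(a)}{\le}H_1(G(\sigma)|U)+H_1(Y^n|U,G(\sigma))\nonumber\\
&\overset{(b)}{\le}H_1(G(\sigma)|U)+O(n)+L\sum_j\Ex_1\big[\dim(S_j+W_j(\sigma))-\dim W_j(\sigma)\big].
\end{align}
Step (a) holds because $A$ and $B$ are independent given $(Y^n,\Omega)$, and $U$ and $G(\sigma)$ are functions of $(A,\Omega)$. Step (b) describes each state $S_j$ and then the packets of $S_jX_j$ that are not yet known.

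We now integrate over $\sigma$. Given $\Lambda$, the law of $S_j$ exceeds $\pi_j$ by total mass $\eta_j$. By (\ref{resid}), the $j$th expectation integrates to at most $\Ex_1[\psi_j(\hat\alpha_j)+d\eta_j]$. Here $\psi_j(x)=x(d_j'-x)/d_j'$, $d_j'=d-\dim T_j$, and $\hat\alpha_j$ is the value of $\alpha$ in Lemma~\ref{Lchain}.

The number $\hat\alpha_j$ is within $d\eta_j$ of $\Ex_1[\dim(S_j+T_j)-\dim T_j|\Lambda]$. The function $\psi_j$ is concave and $1$-Lipschitz on $[0,d_j']$, and $(S_j,T_j)$ is independent of $\Theta$. Jensen's inequality given $T_j$ therefore yields $\Ex_1\psi_j(\hat\alpha_j)\le\Psi_j+d\,\Ex_1\eta_j$. Hence
\begin{align}
I_1(A;B|U)\le\int_0^1H_1(G(\sigma)|U)\,d\sigma+L\sum_j\Psi_j+O(n+\delta n\ell).\label{upper}
\end{align}

\emph{Comparison}: The pair $(G(\sigma),U)$ is a function of $\Lambda$. By continuity, the integrals in (\ref{lower}) and (\ref{upper}) differ by $O(\delta n\ell+1)$. Removing $\pi$ from the conditioning changes each mutual information by at most the entropy of $\pi$. Therefore
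\begin{align}
I_1(A;B|\Omega,K_0)-I_0(A;B|\Omega,K_0)\le\Delta,\qquad \Delta=L\sum_j\Psi_j+O(n\log(\ell+1)+\delta n\ell).
\end{align}
We have $I_\theta(A;B|\Omega)=I_\theta(K_0;B|\Omega)+I_\theta(A;B|\Omega,K_0)$. By (\ref{basic}), the first term is at most $\zeta$ for $\theta=1$ and at least $k-2\zeta$ for $\theta=0$. So
\begin{align}
I_1(A;B|\Omega)-I_0(A;B|\Omega)\le\Delta-k+3\zeta .
\end{align}
The same argument with $0$ and $1$ exchanged bounds the negative of the left side by the same quantity. Adding the two bounds gives $k\le\Delta+3\zeta$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{T2}}\label{P2}

All our protocols are built from the following component.

\begin{Def}
An \emph{evaluation box} is a subprotocol in which Alice inputs $u_0\in\F_q^{m\times\ell}$ and $u_1\in\F_q^{(d-m)\times\ell}$, Bob inputs $\gamma\in\F_q^{m\times(d-m)}$, and Bob obtains $u_0+\gamma u_1$. It has \emph{leakage} $(\tau_1,\tau_2)$ if the following hold.
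\begin{enumerate}
\item The joint view of Alice and Eve can be simulated exactly from $(u_0,u_1)$ and a leak that equals $\gamma$ with probability $\tau_1$ and is blank otherwise.
\item The joint view of Bob and Eve can be simulated exactly from $(\gamma,u_0+\gamma u_1)$ and a leak that equals $u_1$ with probability $\tau_2$ and is blank otherwise.
\end{enumerate}
Whether a leak occurs is independent of the inputs and of other calls.
\end{Def}

\begin{Lem}\label{LAG}
Let $q$ be a square. Using an evaluation box with leakage $(\tau_1,\tau_2)$, every positive rate below
\begin{align}
L\,\frac{m(d-m)}{d}\Big(1-\tau_1-\tau_2-\frac8{\sqrt q-1}\Big)
\end{align}
bits per call is achievable with $2$-privacy.
\end{Lem}

Lemma~\ref{LAG} is proved in Appendix~\ref{AppB}. It remains to turn one channel use into a box, which we do by the standard derandomization of \cite{Beaver}.

Alice sends a uniform $X$. Let $X'$ be its first $m$ rows and $X''$ the remaining rows, so that Bob receives $\Gamma$ and $X'+\Gamma X''$. Bob announces $\gamma-\Gamma$. Alice then announces
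\begin{align}
\mu_1=u_1-X'',\qquad\mu_0=u_0+(\gamma-\Gamma)u_1-X' .
\end{align}
Bob computes $(X'+\Gamma X'')+\Gamma\mu_1+\mu_0=u_0+\gamma u_1$.

Unless $T=S$, Bob's message is uniform given everything else that Alice and Eve see. Unless $T=\F_q^d$, Eve adds nothing to Bob's knowledge of $X$. In that case $(\Gamma,X'+\Gamma X'',\mu_1)$ is uniform, and $\mu_0$ is determined by this triple and Bob's output. So the leakage is $(\tau_1,\tau_2)$, and Theorem~\ref{T2} follows.

When $\tau_1=\tau_2=0$, no coding is needed. Alice inputs $u_0=K_0$ and $u_1=K_1-K_0$, padded with zero rows, and Bob inputs $\Theta$ times the rectangular identity matrix. This gives the rate $L\min\{m,d-m\}$, which meets the bound of \cite{AC}.

\section{Capacity Results for the BESBC}
\subsection{Main Results}

For single bits, the error term in Theorem~\ref{T1} is too large, because the erasure pattern carries as much entropy as the data. We therefore give a second converse. For $r\ge1$, let
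\begin{align}
c_r=\max_{0\le\rho\le1/2}(1-\rho)^{r-1}h(\rho).
\end{align}
Then $c_1=1$ and $c_r\to0$. Also $c_2<0.62$, which follows by inserting $h(\rho)\le\rho\log\frac1{0.3}+(1-\rho)\log\frac1{0.7}$ and maximizing the resulting quadratic.

\begin{Theo}\label{T3}
For the BESBC with $\epsilon_2\ne\epsilon_3$ and every integer $r\ge1$,
\begin{align}
C\le\frac{(r-1)a+c_rb}{r}.
\end{align}
\end{Theo}

\begin{IEEEproof}
The proof is in Section~\ref{P3}. We draw $r$ copies of Bob with $\Theta=0$ that fit the same view of Alice and Eve. All of them decode $K_0$, so at a high rate each new copy adds little information. On the other hand, together they receive most of the positions that a Bob with $\Theta=1$ would receive, so they nearly determine $K_1$.
\end{IEEEproof}

Taking $r=1$ and $r\to\infty$ recovers $C\le\min\{a,b\}$. The intermediate values of $r$ give the discontinuity.

\begin{Cor}
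Fix $\frac12\le\epsilon_1<1$ and $0<\epsilon\le1$. As $(\epsilon_2,\epsilon_3)\to(\epsilon,\epsilon)$ with $\epsilon_2\ne\epsilon_3$, the upper limit of $C$ is strictly smaller than its value $\epsilon(1-\epsilon_1)$ at $\epsilon_2=\epsilon_3=\epsilon$. For $\epsilon_1=\frac12$, it is at most $0.81$ times that value.
\end{Cor}

\begin{IEEEproof}
At the limit point, $0<a\le b$. Choose $r$ with $c_rb<a$. When $a=b$, choose $r=2$.
\end{IEEEproof}

The next theorem is an achievability result.

\begin{Theo}\label{T4}
Consider the BESBC with fixed $\epsilon_2>0$ and $0<\epsilon_3<1$. Then $C>0$ for all $0<\epsilon_1<1$, and
\begin{align}
\lim_{\epsilon_1\to0}\frac{C}{\epsilon_1\epsilon_2}=1 .\label{rare}
\end{align}
If the channel is degraded, i.e., $\epsilon_2=1$, then also
\begin{align}
\lim_{\epsilon_1\to1}\frac{C}{(1-\epsilon_1)\epsilon_3}=1 .\label{dense}
\end{align}
\end{Theo}

\begin{IEEEproof}
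Both ratios are at most one, since $C\le\min\{a,b\}$. The protocols are given in Section~\ref{P4}.
\end{IEEEproof}

\begin{Remark}
\normalfont For $\epsilon_2=1$, the $1$-private capacity is $\min\{a,b\}$ \cite{PKL}. Theorem~\ref{T4} therefore disproves the suspicion in \cite{M2017}, and shows that collusion is asymptotically free at both ends of the range of $\epsilon_1$. For this degraded case, positivity alone can also be reached by combining the methods of \cite{DKS,HIKN}.
\end{Remark}

\subsection{Proof of Theorem \ref{T3}}\label{P3}

By Lemma~\ref{Lprobe}, it is enough to prove the following.

\begin{Lem}\label{Lbin}
Over any BESBC, if there are $\delta_n$-admissible protocols with $\delta_n\to0$ and $k/n\to R$, then $rR\le(r-1)a+c_rb$ for all $r\ge1$.
\end{Lem}

\begin{IEEEproof}
Draw $\Lambda$ from the law proportional to $\min\{P_0(\lambda),P_1(\lambda)\}$. Given $\Lambda$, draw $B_1,\dots,B_r$ from $P_0(\cdot|\Lambda)$ and $B'$ from $P_1(\cdot|\Lambda)$, all independently.

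The law of $(\Lambda,B_i)$ is $P_0$ conditioned on an event of probability at least $1-\delta_n$, decided by $\Lambda$ and fresh randomness. The same holds for $(\Lambda,B')$ and $P_1$. So (\ref{basic}) applies to these pairs with $\zeta=o(n)$. Moreover,
\begin{align}
(1-\delta_n)\,I(A;B_i|\Omega)\le I_0(A;B|\Omega)\le I(X^n;Y^n|Z^n)=na .
\end{align}
The first step holds because the event is independent of $B$ given $(A,\Omega)$. The second is the standard fact that public discussion does not increase conditional mutual information \cite{Maurer}.

For $i\ge2$, both $B_1$ and $B_i$ decode $K_0$ given $\Omega$. Hence (\ref{basic}) gives $I(B_1;B_i|\Omega)\ge k-o(n)$. Write $B^{i}=(B_1,\dots,B_i)$. The copies are independent given $(A,\Omega)$, so
\begin{align}
I(A;B_i|B^{i-1},\Omega)=I(A;B_i|\Omega)-I(B^{i-1};B_i|\Omega)\le na-k+o(n).
\end{align}
The string $K_1$ is hidden from $B_1$ and decoded by $B'$. Therefore
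\begin{align}
k-o(n)&\le I(A;B_2,\dots,B_r,B'|B_1,\Omega)\nonumber\\
&\le(r-1)(na-k)+I(A;B'|B^r,\Omega)+o(n).\label{replica}
\end{align}
It remains to show that $I(A;B'|B^r,\Omega)\le nc_rb+o(n)$ along a subsequence.

Let $\mathcal D$ be the set of positions erased for Eve and for all of $B_1,\dots,B_r$. The pair $(B^r,\Omega)$ determines $\mathcal D$ and all $X_j$ with $j\notin\mathcal D$. Let $Y'^n$ be the channel output in $B'$. If $\Ex|\mathcal D|>0$, put
\begin{align}
\rho_n=\frac{\Ex\,|\{j\in\mathcal D:Y_j'\ne E\}|}{\Ex|\mathcal D|},
\end{align}
and otherwise put $\rho_n=0$. Let $\rho=\min\{\rho_n,\frac12\}$.

We use an auxiliary variable in the manner of Wyner \cite{Wyner}. For $j\in\mathcal D$, let $Q_j=X_j$ if $Y'_j\ne E$. If $Y_j'=E$, let $Q_j=X_j$ with probability $\rho/(1-\rho)$ and $Q_j=E$ otherwise, independently for each $j$. Let $Q=(Q_j)_{j\in\mathcal D}$. By (\ref{product}), the law of $B'$ given $(\Lambda,B^r,Q)$ is proportional to
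\begin{align}
g_{B,1}(\mathsf b',f)\prod_jp(y'_j,z_j|x_j)\prod_{j\in\mathcal D}\Pr[Q_j|x_j,y'_j].
\end{align}
At every position, either $x_j$ is determined by $(B^r,\Omega,Q)$, or $Q_j=E$. In the latter case, the factors at $j$ force $y_j'=E$ and do not depend on $x_j$. So $A$ and $B'$ are independent given $(B^r,\Omega,Q)$, and
\begin{align}
I(A;B'|B^r,\Omega)\le H(Q|B^r,\Omega)-H(Q|\Lambda,B^r,B')\le\Ex|\mathcal D|\;h(\rho).\label{wyner}
\end{align}
To see the last step when $\rho=\frac12$, note that $Q$ consists of $|\mathcal D|$ bits. When $\rho<\frac12$, the expected number of unerased $Q_j$ is $2\rho\,\Ex|\mathcal D|$. Comparison with the product law $(\rho,\rho,1-2\rho)$ on $\{0,1,E\}$ bounds the first entropy by $\Ex|\mathcal D|(h(2\rho)+2\rho)$. The second entropy equals $\Ex|\mathcal D|(1-\rho)h(\frac{\rho}{1-\rho})$, and the difference is $\Ex|\mathcal D|h(\rho)$.

Finally, let $\xi_j^\theta=P_\theta[Y_j=E|\Lambda]$. By (\ref{local}) and its mirror image, $\Ex|\xi_j^0-\xi_j^1|=O(\delta_n)$. Pass to a subsequence along which the limits
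\begin{align}
m_i=\lim\frac1n\sum_j\Ex\big[\mathbf 1\{Z_j=E\}(\xi^0_j)^i\big],\qquad 1\le i\le r+1,
\end{align}
exist. Then $m_1=b$ and $\Ex|\mathcal D|/n\to m_r$. If $m_r=0$, we are done.

Otherwise $\rho_n\to\rho_*=1-m_{r+1}/m_r$. By the Cauchy--Schwarz inequality, $m_{i+1}/m_i$ is nondecreasing in $i$, so $m_r\le b(1-\rho_*)^{r-1}$. The right side of (\ref{wyner}) is therefore at most
\begin{align}
nb(1-\rho_*)^{r-1}h(\min\{\rho_*,\tfrac12\})+o(n)\le nc_rb+o(n).
\end{align}
Substituting this in (\ref{replica}) proves the lemma.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{T4}}\label{P4}

We build evaluation boxes with $\ell=1$ and $q=2^v$, where $v$ is even, and apply Lemma~\ref{LAG}. We identify $\F_q$ with $\F_2^v$. Fix $\eta>0$ and $d\ge2$. Two preparations are needed.

First, for $0<\epsilon\le1$ and large $v$, there is a binary $v\times v'$ matrix $J$, with $v'=\lceil(1+\eta)v/\epsilon\rceil$, that has the following property. If each column is kept independently with probability $\epsilon$, the kept columns have rank $v$ with probability at least $1-\eta$. This follows by averaging over uniformly random matrices.

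Second, Alice sends uniform bits, and Bob selects, uniformly at random, disjoint groups of positions with prescribed numbers of erased and received members. The number of groups is fixed slightly below the typical maximum. Bob aborts if he cannot form them, which has vanishing probability and is independent of the inputs. He announces the groups and the states of all unused positions.

Given this announcement, the groups are independent and the erasure pattern within each is uniform. Bob can order a group at random so that its erasures fall in any desired places. The order that he announces is then uniform, whichever places he chose.

\emph{Positivity and (\ref{rare})}: Take $m=d-1$, so that $\gamma\in\F_q^m$ and $u_1\in\F_q$. Take $J$ for $\epsilon=\epsilon_2$. A group consists of cells of $v'$ positions each, indexed by $(\gamma',i)\in\F_q^m\times\{1,\dots,n_0\}$. Bob draws $i^*$ uniformly. He orders the group so that the cell $(\gamma,i^*)$ is entirely erased and every other cell is entirely received.

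Let $x_{\gamma',i}\in\F_q$ be the product of $J$ with the bits of cell $(\gamma',i)$. Alice announces
\begin{align}
\mu_1=u_1-\sum_{\gamma',i}x_{\gamma',i},\qquad \mu_0=u_0+\sum_{\gamma',i}\gamma'x_{\gamma',i}.
\end{align}
This pair of sums is borrowed from \cite{Roy}. We have
\begin{align}
\mu_0+\gamma\mu_1=u_0+\gamma u_1+\sum_{\gamma',i}(\gamma'-\gamma)x_{\gamma',i}.\label{cells}
\end{align}
The last sum does not involve the erased cell, so Bob obtains $u_0+\gamma u_1$.

With probability at least $1-\eta$, the positions that Eve misses in the erased cell select columns of $J$ of rank $v$. Then $\mu_1$ is uniform given the channel outputs of Bob and Eve, and (\ref{cells}) determines $\mu_0$ from Bob's output. So we may take $\tau_2=\eta$.

For Alice and Eve, only Eve's erasure pattern in the ordered group depends on $\gamma$. Let $P^\gamma$ be its law. Let $P$ be the i.i.d.\ law with erasure probability $\epsilon_3$, which has full support. Then
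\begin{align}
\frac{P^\gamma}{P}=\frac1{n_0}\sum_{i=1}^{n_0}\chi_{\gamma,i},
\end{align}
where $\chi_{\gamma,i}$ is the likelihood ratio of erasure probability $\epsilon_2$ against $\epsilon_3$ on cell $(\gamma,i)$. Under $P$, these ratios are i.i.d.\ and bounded, with mean one. By the law of large numbers, the total mass of $\min_\gamma P^\gamma$ tends to one as $n_0\to\infty$. Choose $n_0$ so that this mass is at least $1-\eta$. All the laws $P^\gamma$ then share a common component of weight $1-\eta$, so we may take $\tau_1=\eta$.

The number of calls per channel use can be made arbitrarily close to
\begin{align}
\min\Big\{\frac{\epsilon_1}{v'},\ \frac{1-\epsilon_1}{(n_0q^m-1)v'}\Big\}.
\end{align}
For small $\eta$ and large $v$, Lemma~\ref{LAG} gives $C>0$. For small $\epsilon_1$, the first term is the minimum, so
\begin{align}
\liminf_{\epsilon_1\to0}\frac C{\epsilon_1}\ge\frac v{v'}\cdot\frac{d-1}d\Big(1-2\eta-\frac8{\sqrt q-1}\Big).\label{limit}
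\end{align}
Letting $v\to\infty$, $\eta\to0$ and $d\to\infty$ proves (\ref{rare}).

\emph{Proof of (\ref{dense})}: Take $m=1$, and take $J$ for $\epsilon=\epsilon_3$. Regard $u=(u_0,u_1)$ as a vector in $\F_2^{dv}$. Let $\Phi_\gamma$ be the binary matrix of the map $u\mapsto u_0+\gamma u_1$. The box follows the pattern of symmetric private information retrieval with colluding servers \cite{WS}.

Bob draws a uniform matrix $G\in\F_2^{v'\times dv}$ subject to $JG=\Phi_\gamma$. Alice draws a uniform $\omega\in\ker J$. For each row $G_i$, they use a group of $2^{dv}$ positions, indexed by $g\in\F_2^{dv}$, in which only the position with index $G_i$ is received. Alice announces $X_{i,g}+g\cdot u+\omega_i$ for all $i$ and $g$.

Bob learns $Gu+\omega$, which is uniform among the vectors that $J$ maps to $u_0+\gamma u_1$. The other announced bits are uniform to him. Since $\epsilon_2=1$, Eve receives no position that Bob misses, so $\tau_2=0$.

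Alice and Eve learn each row $G_i$ independently with probability $1-\epsilon_3$, and nothing else about $G$. If the columns of $J$ that correspond to the other rows have rank $v$, then the leaked rows are uniform for every $\gamma$. So we may take $\tau_1=\eta$.

For $\epsilon_1$ close to one, there are nearly $(1-\epsilon_1)/v'$ calls per channel use. Hence the right side of (\ref{limit}) is also a lower bound on $\liminf_{\epsilon_1\to1}C/(1-\epsilon_1)$. Now $v/v'$ approaches $\epsilon_3$, and (\ref{dense}) follows.

\section{Extension to OT Combiners}\label{S5}

The converses above have a consequence that involves no eavesdropper. Consider the ideal box that gives Bob $u_0+\gamma u_1$, where $\gamma\in\F_q$ and $u_0,u_1\in\F_q^\ell$. For $q=2$ this is OT of $\ell$-bit strings. For general $q$ it is known as vector oblivious linear evaluation.

A \emph{$(t_1,t_2,\delta)$-combiner} is a protocol for OT of $k$-bit strings that uses the public channel and $n$ calls to this box, with Alice as the sender in each call. For each value of $\Theta$, its error probability is at most $\delta$. It hides $\Theta$ from Alice even if she is given Bob's inputs to any fixed set of at most $t_1$ calls. It hides $K_{\bar\Theta}$ from Bob even if he is given Alice's inputs to any fixed set of at most $t_2$ calls. Both requirements hold up to total variation distance $\delta$.

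A protocol that produces $n'$ secure copies of the box gives $k=\lfloor n'L\rfloor$, since Bob can input $\Theta$ to all of them. So the following bounds also limit the number of copies that can be produced.

\begin{Cor}
Let $t_1\ge1$ and $t_1+t_2\le n$.
\begin{enumerate}
\item With $c$ depending only on $q$, every $(t_1,t_2,\delta)$-combiner satisfies
\begin{align}
k\le\frac{n-t_1-t_2+1}{2}\,L+c\,n\log(\ell+1)+c\,\delta(k+n\ell).
\end{align}
If $q\ge2n$, strings of $\lfloor(n-t_1-t_2+1)/2\rfloor$ packets can be transferred with $\delta=0$.
\item For bit OT, i.e., $q=2$ and $\ell=1$, every sequence of combiners with $n\to\infty$ and $\delta\to0$ has $\limsup k/n\le0.81$.
\end{enumerate}
\end{Cor}

\begin{IEEEproof}
For the first part, realize each call as in Section~\ref{P2}, with $m=1$ and $d=2$. Set $T_j=S_j$ for $t_1-1$ calls, $T_j=\F_q^2$ for $t_2$ other calls, and $T_j=\{0\}$ for the rest. The pair $(\Lambda,S_j)$ exposes at most $t_1$ of Bob's inputs, so the protocol is $O(\delta)$-admissible. We have $\Psi_j=\frac12$ for the $n-t_1-t_2+1$ calls with $T_j=\{0\}$, and $\Psi_j=0$ otherwise. Lemma~\ref{Lmain} gives the bound. The matching protocol is that of Appendix~\ref{AppB} in genus zero. It is a Reed--Solomon combiner of the kind given in \cite{PW,W09}.

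For the second part, use the BESBC with $\epsilon_1=\frac12$ and $\epsilon_2=\epsilon_3=1$ a total of $2n+o(n)$ times. As in Section~\ref{P4}, Bob forms $n$ groups, each with one erased and one received position, and each group realizes one call. The state of one position reveals at most one of Bob's inputs. The index of that input is fixed by the announced groups, which are independent of the run of the combiner. So the protocol is $o(1)$-admissible. After shortening the strings and passing to a subsequence if necessary, Lemma~\ref{Lbin} with $r=2$ and $a=b=\frac12$ gives $k\le\frac{1+c_2}{2}n+o(n)$.
\end{IEEEproof}

Thus, for long strings, tolerating even one leaked choice costs at least half of the rate. Over large fields, the Reed--Solomon combiner is optimal for long vectors.

\section{Conclusions}

Under $2$-privacy, the wiretapped OT capacity is not a continuous function of the channel. For identifiable linear channels with long packets, it obeys a harmonic bound, and this bound is met asymptotically by a family of fading channels over large fields. For the BESBC, we proved a discontinuity when $\epsilon_1\ge\frac12$. For $\epsilon_2>0$ and $0<\epsilon_3<1$, we also found the capacity to first order when Bob's erasures are rare and, in the degraded case, when his receptions are rare.

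We have not determined the exact $2$-private capacity of the erasure channel with correlated erasures. In particular, we do not know whether $ab/(a+b)$ is an upper bound for single bits, or whether it can be approached with long packets as the correlation tends to zero.

\appendices

\section{Proof of Lemma \ref{Lchain}}\label{AppA}

The chain is a filtration of Harder--Narasimhan type \cite{HN}. Inequality (\ref{BL}) is a discrete Brascamp--Lieb inequality, which we prove by the induction of \cite{BCCT}.

Let $\deg W=\sum_s\pi(s)\dim(s\cap W)$. Given $W_{i-1}\ne\F_q^d$, choose $W_i\supsetneq W_{i-1}$ to maximize
\begin{align}
\sigma_i=\frac{\deg W_i-\deg W_{i-1}}{d_i},\qquad d_i=\dim W_i-\dim W_{i-1}.
\end{align}
The slopes lie in $[0,1]$. They are nonincreasing, since otherwise $W_{i+1}$ would have been a better choice than $W_i$.

Since $\dim(s+W)-\dim W=\dim s-\dim(s\cap W)$, the integrand in (\ref{resid}) equals $\sum_{i:\sigma_i\le\sigma}\sigma_id_i$. The integral is therefore $\sum_id_i\sigma_i(1-\sigma_i)$. We have $\sum_id_i=d'$ and $\sum_i\sigma_id_i=\alpha$, so (\ref{resid}) follows by concavity.

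For (\ref{BL}), we use the following claim. Let $W^-\subseteq s_e\subseteq W^+$ for finitely many indices $e$. Suppose that weights $w_e\ge0$ satisfy
\begin{align}
\sum_ew_e\big(\dim(s_e+W)-\dim W\big)\ge\dim W^+-\dim W\quad\text{for all }W^-\subseteq W\subseteq W^+.\label{cons}
\end{align}
Then $\sum_ew_eH(s_eX|W^-X)\ge H(W^+X|W^-X)$.

We prove the claim by induction on $\dim W^+-\dim W^-$. The case of difference zero is trivial. The left side of the conclusion is linear in $w$ with nonnegative coefficients. So we may assume that $w$ is a vertex of the polyhedron defined by $w\ge0$ and (\ref{cons}).

Suppose that (\ref{cons}) is tight at some $W$ strictly between $W^-$ and $W^+$. The spaces $s_e+W$ satisfy the hypothesis on the interval from $W$ to $W^+$. Subtracting the tight constraint from the others shows that the spaces $s_e\cap W$ satisfy it on the interval from $W^-$ to $W$. The claim then follows from the two induction hypotheses and
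\begin{align}
H(s_eX|W^-X)\ge H((s_e\cap W)X|W^-X)+H(s_eX|WX).
\end{align}

Otherwise, the only nontrivial constraint in (\ref{cons}) that can be tight is the one at $W^-$. The vertex then has exactly one nonzero weight $w_e$. The constraint at $W=s_e$ forces $s_e=W^+$, and the constraint at $W^-$ gives $w_e\ge1$. This proves the claim.

If $\sigma_i=0$, then (\ref{BL}) is trivial. Otherwise, apply the claim with $W^-=W_{i-1}$ and $W^+=W_i$, the spaces $(s\cap W_i)+W_{i-1}$, and the weights $\pi(s)/\sigma_i$. Condition (\ref{cons}) becomes
\begin{align}
\deg W_i-\deg W\ge\sigma_i(\dim W_i-\dim W),
\end{align}
which follows from the maximality of $\sigma_i$. Finally, $I(W_iX;sX|W_{i-1}X)\ge H((s\cap W_i)X|W_{i-1}X)$, which gives (\ref{BL}).

\section{Proof of Lemma \ref{LAG}}\label{AppB}

The protocol combines secret sharing on curves \cite{CC} with two ideas from private information retrieval. These are the placement of the desired symbols at poles \cite{JSJ} and a shifted retrieval pattern \cite{TGE}.

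For square $q$ and every $i\ge1$, there is a function field over $\F_q$ with genus $g\le q^{i/2}$ and at least $(\sqrt q-1)q^{i/2}$ rational places \cite{GS}. Write $\mathcal L(D)$ for the Riemann--Roch space of a divisor $D$. It has dimension $\deg D+1-g$ when $\deg D\ge2g-1$, and it is zero when $\deg D<0$ \cite{St}.

Fix a small $\eta>0$. Let $\nu=\lfloor(\sqrt q-1)q^{i/2}/2\rfloor$, and put
\begin{align}
t_1=\lceil\nu(\tau_1+\eta)\rceil,\quad t_2=\lceil\nu(\tau_2+\eta)\rceil,\quad w=\Big\lfloor\frac{\nu-t_1-t_2-4g+1}{d}\Big\rfloor .
\end{align}
We may assume $w\ge1$. Choose rational places $P_\infty,P_1,\dots,P_\nu$ and sets $D_2,\dots,D_d$ of $w$ rational places each, with no place repeated. At most $2\nu$ places are needed.

Write $\mathcal L_x=\mathcal L(xP_\infty)$. The dimension formula has two consequences.
\begin{enumerate}
\item Functions in $\mathcal L_x$ can take arbitrary values at any $x+1-2g$ rational places other than $P_\infty$.
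\item For each $l$, there is a function $e_l$ that has a simple pole at every place of $D_l$, pole order at most $2g-1$ at $P_\infty$, and no other pole. It is the sum, over $P\in D_l$, of one element of $\mathcal L(P+(2g-1)P_\infty)\setminus\mathcal L_{2g-1}$.
\end{enumerate}
Put $x_1=t_1+2g-1$ and $x_2=mw+t_2+2g-1$.

\emph{Protocol}: We describe one of the $\ell$ columns. Alice uses fresh randomness for each column, while Bob's inputs are common to all columns. From now on, the indices $i$ and $j$ range over $1\le i\le m$ and $1\le j\le d-m$. Split $K_\theta$ into blocks $K_\theta^{ij}\in\F_q^w$.

Alice draws $\phi_j^\theta$ uniformly from the functions in $\mathcal L_{x_2}$ whose values on $D_{i+j}$ are $K_\theta^{ij}$ for every $i$. She also draws uniform masks $\omega_i\in\mathcal L_{x_1+x_2}$. Bob draws uniform $f_{ij}\in\mathcal L_{x_1}$. The inputs to the $\nu$ calls are the values at $P_1,\dots,P_\nu$ of
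\begin{align}
(u_0)_i=\omega_i+\sum_je_{i+j}\phi_j^0,\qquad (u_1)_j=\phi^1_j-\phi^0_j,\qquad \gamma_{ij}=f_{ij}+\Theta e_{i+j}.
\end{align}
Bob thus receives the values of
\begin{align}
y_i=\tilde\omega_i+\sum_je_{i+j}\phi_j^\Theta,\qquad\text{where }\ \tilde\omega_i=\omega_i+\sum_jf_{ij}(\phi_j^1-\phi_j^0).
\end{align}

\emph{Correctness}: The function $y_i$ lies in the Riemann--Roch space of $(x_1+x_2)P_\infty+\sum_jD_{i+j}$. This divisor has degree $t_1+t_2+4g-2+dw<\nu$, so the $\nu$ values determine $y_i$. At a place $P\in D_{i+j}$, the function $y_i/e_{i+j}$ takes the value $\phi_j^\Theta(P)$. Hence Bob recovers $K_\Theta$.

\emph{Privacy against Alice and Eve}: Any $t_1$ values of each $f_{ij}$ are uniform. If at most $t_1$ calls leak, the leaked matrices $\gamma$ are therefore independent of $\Theta$ and of Alice's variables.

\emph{Security against Bob and Eve}: The functions $\tilde\omega_i$ are uniform in $\mathcal L_{x_1+x_2}$ and independent of $\Theta$ and of all $f_{ij}$ and $\phi_j^\theta$. Suppose that at most $t_2$ calls leak. The joint view can then be simulated from $\Theta$, the functions $f_{ij}$, $\tilde\omega_i$ and $\phi_j^\Theta$, and at most $t_2$ values of each $\phi_j^{\bar\Theta}$. Since $x_2+1-2g=mw+t_2$, these values are uniform and independent of $K_{\bar\Theta}$.

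\emph{Rate and error terms}: Given $n$ calls, choose the function field so that $\nu$ is of order $\sqrt n$, and run $\lfloor n/\nu\rfloor$ independent copies with the same $\Theta$. By the Chernoff bound, the probability that some copy has too many leaks is $\delta=e^{-\Omega(\sqrt n)}$. So both coalition requirements hold up to total variation distance $O(\delta)$.

They also protect against Eve alone. Under $\Theta=0$, the string $K_1$ is nearly independent of $(K_0,V_E)$. Under $\Theta=1$, the string $K_0$ is nearly independent of $V_E$. The law of $(K_0,K_1,V_E)$ is nearly the same in the two cases. Hence $(K_0,K_1,\Theta)$ is $O(\delta)$-close to being independent of $V_E$.

Since $\delta k\to0$, continuity shows that all the mutual informations in Definition~\ref{D1} tend to zero. The rate is asymptotically $Lm(d-m)w/\nu$, and $4g/\nu\le8/(\sqrt q-1)+o(1)$. Letting $\eta\to0$ completes the proof.

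\begin{thebibliography}{99}
\bibitem{NW} A. C. A. Nascimento and A. Winter, ``On the oblivious-transfer capacity of noisy resources,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 6, 2008.
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``On oblivious transfer capacity,'' in \emph{Information Theory, Combinatorics, and Search Theory}, LNCS 7777, 2013.
\bibitem{KW} S. Koyama and S. Watanabe, ``A new lower bound on oblivious transfer capacity via reverse reconciliation,'' arXiv:2612.46743.
\bibitem{M2017} M. Mishra, B. K. Dey, V. M. Prabhakaran, and S. Diggavi, ``Wiretapped oblivious transfer,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017. Numbering follows arXiv:1604.05668.
\bibitem{ADB} H. Aghaee, C. Deppe, and H. Boche, ``Network oblivious transfer via noisy broadcast channels,'' arXiv:2510.25343.
\bibitem{PKL} T. Pei, W. Kang, and N. Liu, ``Capacity results for the wiretapped oblivious transfer,'' arXiv:2207.06363.
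\bibitem{DKS} I. Damg{\aa}rd, J. Kilian, and L. Salvail, ``On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions,'' in \emph{EUROCRYPT}, 1999.
\bibitem{CDLR} I. Cascudo, I. Damg{\aa}rd, F. Lacerda, and S. Ranellucci, ``Oblivious transfer from any non-trivial elastic noisy channel via secret key agreement,'' in \emph{TCC}, 2016.
\bibitem{HIKN} D. Harnik, Y. Ishai, E. Kushilevitz, and J. B. Nielsen, ``OT-combiners via secure computation,'' in \emph{TCC}, 2008.
\bibitem{PW} B. Przydatek and J. Wullschleger, ``Error-tolerant combiners for oblivious primitives,'' in \emph{ICALP}, 2008.
\bibitem{W09} J. Wullschleger, ``Efficiently from semi-honest to malicious OT via OLFE,'' Cryptology ePrint Archive, 2009/428.
\bibitem{IMSW} Y. Ishai, H. K. Maji, A. Sahai, and J. Wullschleger, ``Single-use OT combiners with near-optimal resilience,'' in \emph{IEEE ISIT}, 2014.
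\bibitem{Winter} A. Winter, ``Tight uniform continuity bounds for quantum entropies,'' \emph{Commun. Math. Phys.}, vol. 347, 2016.
\bibitem{Beaver} D. Beaver, ``Precomputing oblivious transfer,'' in \emph{CRYPTO}, 1995.
\bibitem{Maurer} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{Wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{Roy} L. Roy, ``SoftSpokenOT: Quieter OT extension from small-field silent VOLE in the Minicrypt model,'' in \emph{CRYPTO}, 2022.
\bibitem{WS} Q. Wang and M. Skoglund, ``Symmetric private information retrieval from MDS coded distributed storage with non-colluding and colluding servers,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{HN} G. Harder and M. S. Narasimhan, ``On the cohomology groups of moduli spaces of vector bundles on curves,'' \emph{Math. Ann.}, vol. 212, 1975.
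\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ, and T. Tao, ``Finite bounds for H\"older--Brascamp--Lieb multilinear inequalities,'' \emph{Math. Res. Lett.}, vol. 17, 2010.
\bibitem{CC} H. Chen and R. Cramer, ``Algebraic geometric secret sharing schemes and secure multi-party computations over small fields,'' in \emph{CRYPTO}, 2006.
\bibitem{JSJ} Z. Jia, H. Sun, and S. A. Jafar, ``Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{TGE} R. Tajeddine, O. W. Gnilke, and S. El Rouayheb, ``Private information retrieval from MDS coded data in distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{GS} A. Garcia and H. Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' \emph{J. Number Theory}, vol. 61, 1996.
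\bibitem{St} H. Stichtenoth, \emph{Algebraic Function Fields and Codes}, 2nd ed. Springer, 2009.
\end{thebibliography}

\end{document}
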